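# Nearly unstable Markovian Hawkes population processes: Classification of the limit laws

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Markovian multivariate Hawkes processes and their population processes as they approach instability. We assume that the decay rates and the first two mark moments converge, that the base rates stay away from zero, and that the marks satisfy a uniform integrability condition. We impose no symmetry, no irreducibility, and no relation between the speeds at which different components become critical. For the coordinates with diverging means, we approximate the joint transform uniformly over all time horizons. Along subsequences, their stationary laws, normalized by the means, converge to marginals of *square-root cascades*. These are hierarchies of equilibria of square-root diffusions, in which slow components set the parameters of fast ones. Conversely, every $d$-dimensional cascade is the limit of the intensity vectors of $d$-dimensional Hawkes processes. With a single critical class, bounded base rates, departure rates bounded away from zero and infinity, and bounded third mark moments, we also give a closed-form approximation of the transform whose error has optimal order.

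**Keywords.** Hawkes processes ∘ mutual excitation ∘ transform analysis ∘ heavy traffic ∘ multiple time scales

## 1. Introduction

Contagion networks are seldom homogeneous. A region or a market may almost sustain its own activity while being only weakly connected to others, and different parts of a network may lie at very different distances from instability. A weak link then matters a great deal, because it can carry the large output of one part into another part that amplifies it.

Multivariate Hawkes processes [8], together with the populations that they feed, are a standard model for such systems. In the Markovian case, Karim, Laeven and Mandjes [11, Theorem 1] express the joint transform of intensities and populations through a nonlinear system of differential equations. They solve the stationary problem for the intensities when all components have the same parameters, and deduce a nearly unstable limit [11, Theorem 3]: the rescaled intensities collapse onto one Gamma variable. This extends the univariate result in [14]. The transform itself has been characterized for general kernels in [12]. Our objective is to solve the system of [11] asymptotically without symmetry, and to determine which laws can replace the Gamma law.

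One strand of related work concerns process limits on a single time scale. The univariate square-root limit is due to [10]. Multivariate limits are obtained in [18], where the mean offspring matrix tends to the identity, and in [19, 17], under a semisimplicity condition on the critical eigenvalue. These results do not describe the stationary law when relaxation times of different orders coexist. A second strand concerns branching processes: see [16] for the nearly critical indecomposable case, and [6, 1] for fixed, exactly critical decomposable processes. Closest to our limit objects are the hierarchies of quasi-equilibria found in [3, 4] for branching populations on the hierarchical group. There, the geography prescribes the time scales and the hierarchy. Here they must be extracted from an arbitrary sequence of finite networks. We are not aware of an earlier classification of the resulting laws.

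*Contributions.* This paper makes four contributions. The first three hold under Assumption 1 below, and concern the coordinates whose means diverge.

First, we show that the joint transform is asymptotically that of an explicit square-root diffusion, uniformly over $t\in[0,\infty]$ (Theorem 1). Second, along subsequences, we resolve this transform into at most $2d$ limiting equations, one per time scale (Theorem 2). Third, and this is our main result, we classify the stationary limits (Theorem 3). Every limit is a marginal of a square-root cascade. When all mean intensities diverge, the possible limits of the intensity vector are *exactly* the $d$-dimensional cascades. No subsequences are needed if the parameters depend rationally on one small parameter. Already for $d=2$, a limit need not be Gamma, nor even the equilibrium of a square-root diffusion of the type that describes a single time scale.

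Fourth, for one critical class, bounded base rates, and departure rates bounded away from zero and infinity, we give a closed-form approximation of the transform at all times (Theorem 4). With bounded third mark moments, its error is of the order of the distance to instability, which is optimal. This result contains [11, Theorem 3].

*Organization.* Section 2 introduces the model and the asymptotic regime. Section 3 analyzes the transform, and Section 4 introduces cascades. Section 5 contains the limit theorems, Section 6 gives bivariate examples, and Section 7 concludes. The proofs are in four appendices.

## 2. Multivariate Hawkes Populations

Let $[d]=\{1,\dots,d\}$. Events of type $j\in[d]$ are counted by $N_j$ and occur at rate $\lambda_j(t)$, where
$$
\mathrm d\lambda_i(t)=\alpha_i(\bar\lambda_i-\lambda_i(t))\,\mathrm dt+\sum_{j=1}^dB_{ij}(t)\,\mathrm dN_j(t),\qquad \alpha_i>0,\quad\bar\lambda_i\ge0 .
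$$
Each event of type $j$ carries an independent copy of a vector $B_j=(B_{1j},\dots,B_{dj})^\top\ge0$, whose entries may be dependent. The event also adds an individual to the population $Q_j$, for an independent exponential time with rate $\mu_j>0$.

Put $D_\alpha=\operatorname{diag}(\alpha_i)$, $H=D_\alpha^{-1}\mathbb EB$, $A=\mathbb EB-D_\alpha$ and $a_i=\alpha_i\bar\lambda_i$. All models are *stable*: the spectral radius satisfies $\rho(H)<1$, or equivalently all eigenvalues of $A$ have negative real part. The stationary means $m_i=\mathbb E\lambda_i$ and $m_{d+i}=\mathbb EQ_i$ satisfy
$$
\alpha_im_i=a_i+\sum_{j=1}^d\mathbb E[B_{ij}]\,m_j,\qquad m_{d+i}=m_i/\mu_i. \tag{1}
$$

We use the following result [11, Theorem 1]. For $s(0)\in\mathbb R_+^d$ and $z\in[0,1]^d$, let $w_j(t)=(1-z_j)e^{-\mu_jt}$ and $\beta_j(s)=\mathbb Ee^{-s\cdot B_j}$, and let $s(\cdot)$ solve $s_j'=1-\alpha_js_j-(1-w_j)\beta_j(s)$. Then, for a deterministic initial state,
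$$
\mathbb E\Big[e^{-s(0)\cdot\lambda(t)}\prod_jz_j^{Q_j(t)}\Big]=\prod_j(1-w_j(t))^{Q_j(0)}\exp\Big(-s(t)\cdot\lambda(0)-\int_0^ta\cdot s(t')\,\mathrm dt'\Big). \tag{2}
$$
With $\phi(x)=e^{-x}-1+x$, the differential equation reads
$$
s'=A^\top s+w-r,\qquad r_j=\mathbb E\phi(s\cdot B_j)+w_j(1-\beta_j(s))\ge0. \tag{3}
$$
The solution is non-negative and is bounded by the solution with $r=0$, so it decays exponentially. The value $t=\infty$ in (2) therefore gives the stationary law.

We consider a sequence of models indexed by $n$. We usually suppress $n$, and we mark limits by a star.

**Assumption 1.** As $n\to\infty$, the following conditions hold.

- **(A1)** Each $\alpha_i$ has a limit in $(0,\infty)$, the first and mixed second moments of each $B_j$ converge, and $\rho(H)\to1$. Each $m_i$, $i\in[2d]$, has a limit in $[0,\infty]$.
- **(A2)** The base rates $\bar\lambda_i$ are bounded away from zero.
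- **(A3)** There is a finite function $\eta$, with $\eta(x)\to0$ as $x\to\infty$, such that $\mathbb E[B_{ij}^2\mathbf 1_{\{B_{ij}>x\}}]\le\eta(x)\,\mathbb EB_{ij}$ for all $x>0$ and all $n,i,j$.

The condition on the $m_i$ can always be met by taking a subsequence. Condition (A3) holds for uniformly bounded marks, and for bounded multiples of fixed variables with finite variance. There is no restriction on the departure rates, and no upper bound on the base rates. We write
$$
I=\{i\in[2d]:m_i\to\infty\}.
$$

Decompose $A^*$ into irreducible diagonal blocks, where singletons count as irreducible. A class $\mathcal C\subset[d]$ is *critical* if its block has Perron eigenvalue zero. The number of critical classes is the algebraic multiplicity of zero as an eigenvalue of $A^*$. Let $u^{\mathcal C}$ be a positive left null vector of such a block, and define
$$
\sigma_j^2=\lim_{n\to\infty}\mathbb E\Big(\sum_{i\in\mathcal C}\frac{u_i^{\mathcal C}}{u_j^{\mathcal C}}B_{ij}\Big)^2,\qquad j\in\mathcal C. \tag{4}
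$$
Set $\sigma_j^2=0$ for all other $j\in[2d]$.

Throughout, $|\cdot|$ is the $\ell^1$ norm, $\|\cdot\|$ is the maximal absolute row sum, and products of vectors such as $\gamma q^2$ are componentwise. We write $T\ll T'$ if $T/T'\to0$. Constants $C$ do not depend on $n$ or $t$.

## 3. Transform Analysis

In this section we rewrite (3) as the forward equation of a Markov chain with a nonlinear loss term, and then approximate that term. We assume that all $\bar\lambda_i$ are positive.

### 3.1. Flow representation

Let $S=[2d]$ and $S_0=S\cup\{0\}$. Normalize the process by setting
$$
Y_0=1,\qquad Y_i=\lambda_i/m_i,\qquad Y_{d+i}=Q_i/m_{d+i},\qquad i\in[d].
$$
Define a matrix $G$ on $S_0$ by
$$
G_{ij}=A_{ij}\frac{m_j}{m_i},\qquad G_{i0}=\frac{a_i}{m_i},\qquad G_{d+i,i}=-G_{d+i,d+i}=\mu_i,\qquad i,j\in[d],
$$
with all other entries zero, and write $k_i=G_{i0}$. By (1), $G$ is a Markov generator. State $0$ is absorbing and all other states are transient.

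Given a row vector $\theta\in\mathbb R_+^{S_0}$ with $\theta_0=0$, take $s_i(0)=\theta_i/m_i$ and $z_i=e^{-\theta_{d+i}/m_{d+i}}$. The left-hand side of (2) is then $\mathbb Ee^{-\theta\cdot Y(t)}$. Define the row vector $p(t)$ by
$$
p_0(t)=\int_0^ta\cdot s(t')\,\mathrm dt',\qquad p_i=m_is_i,\qquad p_{d+i}=m_{d+i}w_i .
$$
Eqn. (3) becomes $p'=pG-R$, where $R_j=0$ for $j\notin[d]$ and
$$
R_j=m_j\,\mathbb E\phi(s\cdot B_j)+\mu_jp_{d+j}(1-\beta_j(s)),\qquad j\in[d]. \tag{5}
$$
In particular,
$$
|p(t)|\le|\theta|,\qquad p_0'=\sum_ik_ip_i,\qquad \int_0^\infty p_0'\,\mathrm dt\le|\theta|. \tag{6}
$$

The key observation is that the loss $R$ is controlled by the absorption rate $p_0'$, whose integral is bounded however slowly the chain moves. A first consequence, proven in Appendix A, is non-asymptotic.

**Proposition 1.** *Consider a stable model with positive base rates and square-integrable marks that are not all zero. Define $\nu_0$ by $1/\nu_0=\max_{i\in[d]}\sum_jm_j\mathbb E[B_{ij}^2]/(2a_im_i)$. Then, in stationarity and for $\theta$ supported on $[d]$,*
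$$
e^{-|\theta|}\le\mathbb Ee^{-\theta\cdot Y}\le(1+|\theta|/\nu_0)^{-\nu_0}.
$$

The limit in [11, Theorem 3] attains the upper bound. In this sense the symmetric network is an extreme case.

### 3.2. Uniform diffusion approximation

Given a generator $G$ on a finite set and a vector $\gamma\ge0$, we call the solution of
$$
q'=qG-\gamma q^2,\qquad q(0)=\theta\ge0, \tag{7}
$$
the *Riccati flow* of $(G,\gamma)$. It satisfies $0\le q(t)\le\theta e^{tG}$. By the affine transform formula [5], $e^{-q(t)\cdot Z(0)}=\mathbb Ee^{-\theta\cdot Z(t)}$ for the square-root diffusion
$$
\mathrm dZ_i=\sum_jG_{ij}Z_j\,\mathrm dt+\sqrt{2\gamma_iZ_i}\,\mathrm dW_i, \tag{8}
$$
driven by independent Brownian motions. For the Hawkes models we choose
$$
\gamma_0=0,\qquad\gamma_j=\sigma_j^2/(2m_j),\quad j\in S. \tag{9}
$$
By (A1) and (A2), there is a constant $K$ such that $\gamma_j\le Kk_j$ for all $j$ and $n$. The following theorem is proven in Appendix A.

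**Theorem 1.** *Under Assumption 1, let $\theta$ be supported on $I$, and let $q$ solve (7) with (9). Then $\sup_{t\in[0,\infty]}|p(t)-q(t)|\to0$. Moreover,*
$$
\sup_{t\in[0,\infty]}\big|\mathbb Ee^{-\theta\cdot Y(t)}-e^{-q(t)\cdot Y(0)}\big|\to0,
$$
*uniformly over deterministic initial states $Y(0)$ in any fixed bounded set.*

## 4. Square-Root Cascades

The coefficients in (7) still depend on $n$, and they may have many different orders of magnitude. This section describes the limits of such equations. Here $S$ may be any finite set, and $S_0=S\cup\{0\}$.

**Definition 1.** A *square-root cascade* on $S$ is specified by sets $S_0\supsetneq S_1\supsetneq\dots\supsetneq S_L=\{0\}$ and, for each $l$, a generator $G^l$ and a vector $\gamma^l\ge0$ on $S_{l-1}$. With $D_l=S_{l-1}\setminus S_l$, we require that

1. the rows of $G^l$ indexed by $S_l$ vanish, and all states of $D_l$ are transient;
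2. $\gamma_i^l=0$ whenever $G^l_{i0}=0$.

Set $Z_0=1$. For $l=L,\dots,1$, given $(Z_i)_{i\in S_l}$, draw $(Z_i)_{i\in D_l}$ from the equilibrium law of (8) with coefficients $(G^l,\gamma^l)$. In that diffusion the coordinates in $S_l$ are constant. We also call the resulting vector $(Z_i)_{i\in S}$ a cascade.

These equilibria exist. Indeed, the Riccati flow of $(G^l,\gamma^l)$ started at $x$ tends to zero on $D_l$ and increases on $S_l$. It therefore has a limit $\Psi_l(x)$, supported on $S_l$, with $|\Psi_l(x)|\le|x|$. The continuity theorem yields a limit law, and successive conditioning gives
$$
\mathbb Ee^{-\theta\cdot Z}=e^{-\Phi(\theta)},\qquad\Phi=\Psi_L\circ\dots\circ\Psi_1 .
$$
For example, if $D_l=\{i\}$ and $\gamma_i^l>0$, then $Z_i$ is conditionally Gamma, with rate $-G^l_{ii}/\gamma^l_i$ and random shape $\sum_{j\ne i}G^l_{ij}Z_j/\gamma_i^l$.

The next theorem is proven in Appendix B. Its linear part is the familiar hierarchy of time scales of a finite Markov chain [2, 15, 7].

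**Theorem 2.** *Consider a sequence of pairs $(G,\gamma)$ on $S_0$ in which $0$ is absorbing, the other states are transient, and $0\le\gamma_i\le KG_{i0}$ for a fixed $K$. Along a subsequence, there are time scales $T_1\ll\dots\ll T_L$, with $L\le|S|$, and the following objects, which do not depend on $n$:*

- *sets $S_0\supsetneq\dots\supsetneq S_L=\{0\}$;*
- *generators $\bar G^l$ and vectors $\bar\gamma^l\ge0$ on $S_{l-1}$, such that $S_l$ consists of one state from each recurrent class of $\bar G^l$;*
- *stochastic $S_l\times S_0$ matrices $\pi^l$, with $\pi^0$ the identity.*

*For $\theta\in\mathbb R_+^{S_0}$, let $x^l$ be the Riccati flow of $(\bar G^l,\bar\gamma^l)$, where $x^1(0)=\theta$ and $x_b^{l+1}(0)$ is the mass of $x^l(\infty)$ on the recurrent class of $b\in S_l$. Then the solution of (7) satisfies*
$$
\sup_{t\in[0,\infty]}\Big|q(t)-\theta-\sum_{l=1}^L\big(x^l(t/T_l)-x^l(0)\big)\pi^{l-1}\Big|\to0. \tag{10}
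$$
*Furthermore, $q_0(\infty)\to\Phi(\theta)$ for all $\theta$, where $\Phi$ belongs to a square-root cascade on $S$.*

By Theorem 1, under Assumption 1 and for $\theta$ supported on $I$, the expansion (10) also holds for $p$. It thus gives an asymptotic solution of the system of [11, Theorem 1] at all times simultaneously.

## 5. The Nearly Unstable Behavior

### 5.1. General networks

We now state the main result, proven in Appendix C. In it, $Y$ has the stationary law.

**Theorem 3.**

**(a)** *Under Assumption 1, every subsequence has a further subsequence along which*
$$
(Y_i)_{i\in I}\xrightarrow{d}(Z_i)_{i\in I}
$$
*for a square-root cascade $Z$ on $[2d]$. If all mean intensities diverge, then every limit point of $(\lambda_i/\mathbb E\lambda_i)_{i\in[d]}$ is a square-root cascade on $[d]$.*

**(b)** *Conversely, every square-root cascade on $[d]$ is the limit of $(\lambda_i/\mathbb E\lambda_i)_{i\in[d]}$ for a sequence of $d$-dimensional models that satisfies Assumption 1 and has diverging mean intensities. The marks can be taken deterministic and strictly positive.*

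**(c)** *Suppose that the models are indexed by $\varepsilon\downarrow0$ and satisfy Assumption 1. If $\alpha_i$, $\bar\lambda_i$, $\mu_i$ and $\mathbb EB_{ij}$ are rational functions of $\varepsilon$, or more generally meromorphic at $0$, then $(Y_i)_{i\in I}$ converges in distribution without passing to a subsequence.*

Part (b) shows that irreducibility of the individual models does not reduce the class of limits.

### 5.2. A single critical class

If $A^*$ has one critical class, then for large $n$ the rightmost eigenvalue $-\kappa$ of $A$ is real and simple, and $\kappa\to0$. Let $u,v\ge0$ be its left and right eigenvectors, normalized by $|v|=1$ and $u\cdot v=1$. Define
$$
\varsigma^2=\sum_jv_j\,\mathbb E(u\cdot B_j)^2,\qquad\nu=\frac{2\,u\cdot a}{\varsigma^2},\qquad\omega=\max_j\mathbb E\big[|B_j|^2\min\{1,\kappa|B_j|\}\big].
$$
The following result, proven in Appendix D, does not use (A2) or (A3).

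**Theorem 4.** *Suppose that the $\alpha_i$ have positive finite limits, that $\mathbb EB$ converges, and that $A^*$ has exactly one critical class. Suppose that the base rates and the second moments of the marks are bounded, and that the $\mu_i$ remain in a compact subset of $(0,\infty)$. Let $\lambda(0)=\bar\lambda$ and $Q(0)=0$. For $\theta,\vartheta\in\mathbb R_+^d$, put $\xi=\sum_jv_j(\theta_j+\vartheta_j/\mu_j)$. Then, for large $n$,*
$$
\sup_{t\in[0,\infty]}\Big|\mathbb Ee^{-\kappa\theta\cdot\lambda(t)-\kappa\vartheta\cdot Q(t)}-\Big(1+\tfrac12\varsigma^2\xi(1-e^{-\kappa t})\Big)^{-\nu}\Big|\le C(\kappa+\omega),
$$
*where $C$ may depend on $\theta$ and $\vartheta$. The bound tends to zero if the $|B_j|^2$ are uniformly integrable. It is $O(\kappa)$ if the third moments are bounded, and this order cannot be improved, even at $t=\infty$.*

The Gamma form is to be expected from [14, 16]. The point of Theorem 4 is the joint, time-uniform error bound, which also allows a reducible $A^*$.

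In the symmetric model of [11], we have $\alpha_i=\alpha$, $\bar\lambda_i=\bar\lambda$ and $B_{1j}=\dots=B_{dj}$. Then $v_j=1/d$, $|u|=d$ and $\kappa=\alpha(1-\rho(H))$. With $\sigma=2\alpha/\sum_j\mathbb EB_{1j}^2$, Theorem 4 gives a Gamma limit for $(1-\rho(H))\lambda_i$ with shape $\sigma\bar\lambda$ and rate $\sigma$, which is [11, Theorem 3]. Here we read the symmetry as equality of the marks, as the proof in [11] does. Equality in distribution alone does not determine $\varsigma^2$.

## 6. Examples: Bivariate Setting

We take $d=2$, $\alpha_i=\bar\lambda_i=\mu_i=1$, deterministic marks, $B_{12}=0$, and $\varepsilon\downarrow0$. In both examples, $\{1\}$ and $\{2\}$ are critical classes and $\sigma_1^2=\sigma_2^2=1$. The limits follow from Theorem 1 and Lemma 3 in Appendix C.

**Example 1 (two time scales).** Let $B_{11}=1-\varepsilon^2$, $B_{21}=\varepsilon^2$ and $B_{22}=1-\varepsilon$. Then $m_1=\varepsilon^{-2}$ and $m_2=2/\varepsilon$, so that
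$$
G_{10}=\varepsilon^2,\quad\gamma_1=\varepsilon^2/2,\qquad G_{20}=G_{21}=\varepsilon/2,\quad\gamma_2=\varepsilon/4 .
$$
In the limit, $Z_1$ is Gamma with shape $2$ and rate $2$. Given $Z_1$, the variable $Z_2$ is Gamma with shape $2+2Z_1$ and rate $4$. Hence
$$
\Phi(\theta)=2\log(1+\theta_2/4)+2\log\Lambda,\qquad\Lambda=1+\theta_1/2+\log(1+\theta_2/4).
$$

This law is not a cascade with $L=1$. The exponent of such a cascade is constant along its Riccati flow, so it satisfies
$$
\sum_{j\in S}F_j(\theta)\,\partial_j\Phi+k\cdot\theta=0,\qquad F_j(\theta)=(\theta G)_j-\gamma_j\theta_j^2 . \tag{11}
$$
For our $\Phi$, this would read
$$
\frac1\Lambda\Big(F_1+\frac{2F_2}{4+\theta_2}\Big)+\Big(\frac{2F_2}{4+\theta_2}+k\cdot\theta\Big)=0 .
$$
Since $\Lambda$ is not rational, both brackets vanish. Then $F_1=k\cdot\theta$ and $G_{11}=k_1\ge0$, which contradicts transience.

**Example 2 (a Jordan block).** Let $B_{11}=B_{22}=1-\varepsilon$ and $B_{21}=1$. Then $m_1=\varepsilon^{-1}$ and $m_2\sim\varepsilon^{-2}$. The limit is the equilibrium of
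$$
\mathrm dZ_1=(1-Z_1)\,\mathrm dt+\sqrt{Z_1}\,\mathrm dW,\qquad\mathrm dZ_2=(Z_1-Z_2)\,\mathrm dt .
$$
By (11), its joint cumulants satisfy $c_{10}=c_{01}=1$ and
$$
(i+j)c_{ij}=jc_{i+1,j-1}+\tfrac12i(i-1)c_{i-1,j},\qquad i+j\ge2 .
$$
This gives $c_{02}=1/4$ and $c_{03}=1/6$. A Gamma variable with mean $1$ and variance $1/4$ has third cumulant $1/8$, so $Z_2$ is not Gamma.

## 7. Concluding Remarks

Under Assumption 1, we have identified all limit laws of the normalized stationary intensity vector when its means diverge. We have also described the limits of the joint law with the populations, although our converse concerns the intensities only.

The classification does not cover vanishing base rates, heavy-tailed marks, or non-exponential decay. In the first two cases, our control of the loss by the absorption rate is no longer available. We have obtained a rate of convergence only for a single critical class.

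## Appendix A. Proofs of Proposition 1 and Theorem 1

We use the Perron–Frobenius theorem [9] and the continuity of Riesz projections [13] in their standard finite-dimensional forms.

*Proof of Proposition 1.* Here $w=0$. Put $x=\sum_{i\in[d]}p_i$. By $\phi(y)\le y^2/2$ and the Cauchy–Schwarz inequality,
$$
|R|\le\frac x2\sum_ip_i\sum_j\frac{m_j\mathbb EB_{ij}^2}{m_i^2}\le\frac{x\,p_0'}{\nu_0}.
$$
Hence $-x'=p_0'+|R|\le p_0'(1+x/\nu_0)$. Since $x$ decreases from $|\theta|$ to $0$, integration gives $p_0(\infty)\ge\nu_0\log(1+|\theta|/\nu_0)$. The other bound follows from (6). ∎

**Lemma 1.** *Let $q$ solve (7), and let $f\ge0$ solve $f'=fG-\gamma f^2+e$. Then*
$$
\sup_t|f(t)-q(t)|\le|f(0)-q(0)|+\int_0^\infty|e|\,\mathrm dt .
$$

*Proof.* The difference solves $(f-q)'=(f-q)\big(G-\operatorname{diag}(\gamma(f+q))\big)+e$. This matrix has non-negative off-diagonal entries and non-positive row sums. Its propagator is therefore substochastic, and the claim follows by variation of constants. ∎

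*Proof of Theorem 1.* Since $\theta$ is supported on $I$, we have $p(0)\to\theta$. By Lemma 1, the first assertion follows once we show that
$$
\int_0^\infty|R-\gamma p^2|\,\mathrm dt\to0. \tag{12}
$$
The second assertion then follows from (2), because $-m_{d+j}\log(1-w_j)=p_{d+j}(1+o(1))$ uniformly in $t$.

The rows of $G$ indexed by $[d]$ are bounded. It thus suffices to prove (12) along subsequences on which the $[d]\times[d]$ block of $G$ has a limit $\hat G$. We record that
$$
\mathbb EB_{ij}^2\le(1+\eta(1))\,\mathbb EB_{ij},\qquad\sum_j\mathbb E[B_{ij}]m_j\le\alpha_im_i,\qquad\frac1{m_i}\le Ck_i,\qquad i\in[d]. \tag{13}
$$

*Step 1: the recurrent classes of $\hat G$.* Let $\mathcal C$ be critical. Let $u,v$ be positive left and right null vectors of $A^*_{\mathcal{CC}}$, with $u\cdot v=1$. By (1), $A_{\mathcal{CC}}m_{\mathcal C}\le-a_{\mathcal C}$. Any limit point $v'$ of $m_{\mathcal C}/|m_{\mathcal C}|$ thus satisfies $A^*_{\mathcal{CC}}v'\le0$. Multiplying by $u$ shows that equality holds, so $v'$ is proportional to $v$. Hence $m_i/m_j\to v_i/v_j$ for $i,j\in\mathcal C$.

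It follows that $\hat G_{\mathcal{CC}}=\operatorname{diag}(v)^{-1}A^*_{\mathcal{CC}}\operatorname{diag}(v)$, which has zero row sums. So $\mathcal C$ is a closed recurrent class of the sub-Markov generator $\hat G$, with stationary law $\pi_i^{\mathcal C}=u_iv_i$.

The $[d]\times[d]$ block of $G$ is similar to $A$. Therefore $\hat G$ and $A^*$ have the same characteristic polynomial. Counting zero eigenvalues shows that $\hat G$ has no other recurrent classes.

*Step 2: $\delta:=\sup_t|s(t)|\to0$.* For $i\in I\cap[d]$ we have $s_i\le|\theta|/m_i\to0$. Let $J=[d]\setminus I$ and $x=\sum_{j\in J}p_j$, so that $x(0)=0$. On $J$, the rates $k_j$ are at least some $c>0$. For $i\in I\cap[d]$ and $j\in J$, we have $G_{ij}\to0$. For $j\in J$, either $p_{d+j}\equiv0$, or $d+j\in I$ and then $\mu_j=m_j/m_{d+j}\to0$.

Consequently $x'\le-cx+o(1)$ uniformly in $t$, so $\sup_tx\to0$. Since $m_j\ge\bar\lambda_j$, the claim follows.

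*Step 3: the loss is asymptotically quadratic.* The last term in (5) has integral at most $C\delta$, because $\int_0^\infty\mu_jp_{d+j}\,\mathrm dt\le|\theta|$.

Put $\chi(y)=y^2\min\{1,y\}$. Then $0\le y^2/2-\phi(y)\le\chi(y)$ and $\chi(\sum_iy_i)\le d^3\sum_i\chi(y_i)$. Splitting at $B_{ij}=M$ and using (A3),
$$
\mathbb E\chi(s_iB_{ij})\le s_i^2\,\mathbb E[B_{ij}]\,(\delta M^2+\eta(M)).
$$
By (13) and (6), $\sum_{i,j}m_js_i^2\,\mathbb EB_{ij}\le C\sum_ip_i^2/m_i\le Cp_0'$. We let $n\to\infty$ and then $M\to\infty$. In (12) we may thus replace $R_j$ by
$$
\tilde R_j=\tfrac12m_j\,\mathbb E(s\cdot B_j)^2=\sum_{i,i'\in[d]}c^j_{ii'}\,p_ip_{i'},\qquad c^j_{ii'}=\frac{m_j\,\mathbb E[B_{ij}B_{i'j}]}{2m_im_{i'}} .
$$

*Step 4: local equilibrium.* By (13), both $\tilde R_j$ and $\gamma_jp_j^2$ are at most $C\sum_ip_is_i\le C\delta$. Choose $\tau_n\to\infty$ with $\tau_n\delta\to0$. The interval $[0,\tau_n]$ then contributes $o(1)$ to (12).

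We also have $\mu_jp_{d+j}(t)\le|\theta|/t$, and so $R_j\le C\delta+|\theta|/t$. For each fixed $\tau$, variation of constants gives
$$
p_{[d]}(t)=p_{[d]}(t-\tau)\,e^{\tau\hat G}+o(1),\qquad\text{uniformly in }t\ge\tau_n .
$$
Now let $\tau\to\infty$ and use Step 1. Uniformly in $t\ge\tau_n$, we obtain $p_i=o(1)$ for all non-critical $i\in[d]$, and
$$
p_i=\frac{\pi_i^{\mathcal C}}{\pi^{\mathcal C}_j}\,p_j+o(1),\qquad i,j\in\mathcal C. \tag{14}
$$

*Step 5: diagonalization.* Let $t\ge\tau_n$, and put $F_{ij}=\mathbb E[B_{ij}]m_j/m_i\le\alpha_i$. By (13), $c^j_{ii}\le Ck_iF_{ij}$. The Cauchy–Schwarz inequality yields
$$
c^j_{ii'}\,p_ip_{i'}\le Cp_0'\,\big(F_{ij}p_i\,F_{i'j}p_{i'}\big)^{1/2}.
$$
Suppose that $i$ and $j$ do not lie in a common critical class. Then either $i$ is non-critical and $p_i=o(1)$, or $i$ is critical and $F_{ij}=G_{ij}\to0$ by Step 1. The same applies to $i'$. Hence every term is $o(1)p_0'$, except those with $i,i',j$ in one critical class $\mathcal C$.

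For the remaining terms, put $x_{\mathcal C}=\sum_{i\in\mathcal C}p_i$. By (14) and Step 1,
$$
p_ip_{i'}=\frac{u_iv_i\,u_{i'}v_{i'}}{u_j^2v_j^2}\,p_j^2+o(1)\,x_{\mathcal C},\qquad m_jc^j_{ii'}\to\frac{v_j^2}{2v_iv_{i'}}\lim_n\mathbb E[B_{ij}B_{i'j}].
$$
By (4), these terms add up to $\gamma_jp_j^2+o(1)x_{\mathcal C}/m_j$. The means on $\mathcal C$ are comparable, so $x_{\mathcal C}/m_j\le Cp_0'$.

We conclude that $|\tilde R-\gamma p^2|\le o(1)\,p_0'$, uniformly in $t\ge\tau_n$. Now (6) proves (12). ∎

## Appendix B. Proof of Theorem 2

Write $P(t)=e^{tG}$, and let $e_b$ denote a unit row vector. We first treat the linear problem. The argument by successive spectral projections follows the idea of [2].

**Lemma 2.** *Along a subsequence, there are $T_l,S_l,\bar G^l,\pi^l$ as in Theorem 2, and stochastic $S_0\times S_l$ matrices $h^l$, with the following properties.*

1. *The product $\pi^lh^l$ is the identity. The rows of $\pi^l$ have disjoint supports, and its row $0$ is $e_0$.*
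2. *We have $\pi^l=\bar\pi^l\pi^{l-1}$, where the rows of $\bar\pi^l$ are the stationary laws of the recurrent classes of $\bar G^l$.*
3. *Put $P^l(t)=h^{l-1}e^{t\bar G^l}\pi^{l-1}$. For every $M$, and every sequence $\tau\gg T_{l-1}$ (with $\tau=0$ if $l=1$),*
$$
\sup_{\tau\le t\le MT_l}\|P(t)-P^l(t/T_l)\|\to0. \tag{15}
$$

*Proof.* We construct projections $E_l$ that commute with $G$ and converge to $\Pi_l=h^l\pi^l$. For $l\ge1$, they will satisfy
$$
T_lGE_l\to0,\qquad P(\tau)(\mathrm{Id}-E_l)\to0\quad\text{whenever }\tau\gg T_l. \tag{16}
$$
Start with $E_0=h^0=\pi^0=\mathrm{Id}$, and stop when $S_l=\{0\}$.

Suppose that level $l-1$ has been constructed and $|S_{l-1}|\ge2$. For large $n$, the rank of $E_{l-1}$ is $|S_{l-1}|$. The kernel of $G$ is one-dimensional, so $GE_{l-1}\ne0$. Set $T_l=1/\|GE_{l-1}\|$. If $l>1$, then $T_l\gg T_{l-1}$ by (16).

Along a subsequence, $T_lGE_{l-1}\to N$, where $N=\Pi_{l-1}N\Pi_{l-1}\ne0$. Put $\bar G^l=\pi^{l-1}Nh^{l-1}$, so that $N=h^{l-1}\bar G^l\pi^{l-1}$. We have
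$$
P(t)=E_{l-1}e^{tGE_{l-1}}+P(t)(\mathrm{Id}-E_{l-1}).
$$
The norm of the last term is non-increasing in $t$, so (16) gives (15).

By (15), $e^{t\bar G^l}=\pi^{l-1}P^l(t)h^{l-1}$ is stochastic for $t>0$. Thus $\bar G^l$ is a non-zero generator. Its row $0$ vanishes because $e_0G=0$. Choose $S_l$ to consist of one state from each of its recurrent classes. Then $0\in S_l\subsetneq S_{l-1}$.

Write $\lim_{t\to\infty}e^{t\bar G^l}=\bar h^l\bar\pi^l$, where $\bar h^l$ contains the absorption probabilities into these classes. Set $h^l=h^{l-1}\bar h^l$ and $\pi^l=\bar\pi^l\pi^{l-1}$. Properties 1 and 2 follow.

Finally, $e^{tN}\to\mathrm{Id}-\Pi_{l-1}+\Pi_l$ as $t\to\infty$. Hence zero is a semisimple eigenvalue of $N$, and this limit is its eigenprojection. Let $F$ be the Riesz projection of $T_lGE_{l-1}$ for a small fixed disc around zero, and put $E_l=E_{l-1}F$. Then $F\to\mathrm{Id}-\Pi_{l-1}+\Pi_l$, so $E_l\to\Pi_l$ and $T_lGE_l\to0$. For $\tau\gg T_l$ and any $M>0$,
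$$
\limsup_n\|P(\tau)(\mathrm{Id}-E_l)\|\le\|P^l(M)(\mathrm{Id}-\Pi_l)\| .
$$
The right-hand side tends to zero as $M\to\infty$. This proves (16) at level $l$. ∎

*Proof of Theorem 2.* When working at level $l$, we abbreviate $\pi=\pi^{l-1}$ and $h=h^{l-1}$. Let $U$ be the union of the supports of the rows of $\pi$.

*Step 1: the limiting loss.* For $b\in S_{l-1}\setminus\{0\}$, the forward equation and $\gamma_i\le KG_{i0}$ give
$$
K\,(\pi P(tT_l))_{b0}\ge\sum_{i\in U}T_l\gamma_i\int_0^t(\pi P(t'T_l))_{bi}\,\mathrm dt'. \tag{17}
$$
By (15), the integral converges to $\int_0^t(e^{t'\bar G^l}\pi)_{bi}\,\mathrm dt'$, which is positive if $\pi_{bi}>0$. The left-hand side is at most $K$. Hence $T_l\gamma_i$ is bounded for $i\in U$.

Pass to a subsequence on which $T_l\gamma_i\to g_i$ for $i\in U$, and set $g_i=0$ for $i\notin U$. Define
$$
\bar\gamma_b^l=\sum_ig_i\,\pi_{bi}^2 .
$$
In (17), let $n\to\infty$, divide by $t$, and let $t\downarrow0$. This gives $\sum_ig_i\pi_{bi}\le K\bar G^l_{b0}$. Since also $\bar\gamma^l_0=0$, we obtain
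$$
\bar\gamma^l_b\le K\bar G^l_{b0},\qquad b\in S_{l-1}. \tag{18}
$$
In particular, $\bar\gamma^l$ vanishes on the recurrent states of $\bar G^l$. None of these choices depends on $\theta$.

*Step 2: the limiting flows.* The total loss $\int_0^\infty|\bar\gamma^l(x^l)^2|\,\mathrm dt$ is at most $|x^l(0)|$. Variation of constants and dominated convergence show that $x^l(\infty)$ exists and is invariant for $\bar G^l$. Hence $x^l(\infty)=x^{l+1}(0)\bar\pi^l$. With $q^l=x^l\pi^{l-1}$, this means that $q^l(\infty)=q^{l+1}(0)$ for $l<L$, and $q^L(\infty)=x_0^{L+1}(0)e_0$.

Since $\pi h=\mathrm{Id}$, row $i$ of $h$ equals $e_b$ whenever $\pi_{bi}>0$. Consequently $(g(q^l)^2)h=\bar\gamma^l(x^l)^2$, and
$$
q^l(t)=q^l(0)P^l(t)-\int_0^t\big(g\,q^l(t')^2\big)P^l(t-t')\,\mathrm dt'. \tag{19}
$$

*Step 3: convergence on each scale.* Put $\tau_0=0$. We show by induction that there are times $\tau_l\gg T_l$, with $\tau_l\ll T_{l+1}$ if $l<L$, such that
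$$
\sup_{\tau_{l-1}\le t\le\tau_l}|q(t)-q^l(t/T_l)|\to0. \tag{20}
$$
At level $l$, we know that $q(\tau_{l-1})\to q^l(0)$. By (15), we also have $P(\tau_{l-1})\to\Pi_{l-1}$.

For $i\notin U$, column $i$ of $\Pi_{l-1}$ is zero. Since $q(t)\le\theta P(t-\tau_{l-1})P(\tau_{l-1})$, it follows that $\sup_{t\ge\tau_{l-1}}q_i(t)\to0$. Therefore
$$
\int_{\tau_{l-1}}^\infty\gamma_iq_i^2\,\mathrm dt\le o(1)\int_0^\infty G_{i0}\,q_i\,\mathrm dt=o(1),\qquad i\notin U.
$$
So these states contribute no loss in the limit, even if $T_l\gamma_i$ is unbounded.

Let $f(t)=q(\tau_{l-1}+tT_l)$. Uniformly on any interval $[0,M]$,
$$
f(t)=q(\tau_{l-1})P(tT_l)-\int_0^t\big(g f(t')^2\big)P((t-t')T_l)\,\mathrm dt'+o(1).
$$
As $q^l(0)=q^l(0)\Pi_{l-1}$, the first term equals $q^l(0)P(\tau_{l-1}+tT_l)+o(1)$. By (15), it converges uniformly to $q^l(0)P^l(t)$. Also by (15), $P(\cdot\,T_l)\to P^l$ in $L^1[0,M]$. Comparing with (19) and applying Gronwall's inequality, we find that $f\to q^l$ uniformly on $[0,M]$.

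Now take $\tau_l=\tau_{l-1}+M_nT_l$, with $M_n\to\infty$ sufficiently slowly. Since $q^l$ is uniformly continuous and $\tau_{l-1}/T_l\to0$, we obtain (20).

In particular, $q(\tau_L)\to x^{L+1}_0(0)e_0$. This vector is an equilibrium of (7), so by Lemma 1 the convergence is uniform on $[\tau_L,\infty]$. On $[\tau_{l-1},\tau_l]$, the terms in (10) with index below $l$ telescope up to $o(1)$, and those with index above $l$ are $o(1)$. On $[\tau_L,\infty]$ all terms telescope. This proves (10), and also $q_0(\infty)\to x_0^{L+1}(0)$.

*Step 4: the cascade.* Let $G^l$ be $\bar G^l$ with the rows indexed by $S_l$ set to zero, and let $\gamma^l=\bar\gamma^l$. Every state can reach $S_l$, and (18) holds. These data therefore satisfy Definition 1.

The modification does not change the flow on the transient states of $\bar G^l$, nor the inflow into any of its recurrent classes. No loss occurs within those classes. It only collects the mass of each class at its representative. Hence $\Psi_l(x^l(0))=x^{l+1}(0)$, and $x_0^{L+1}(0)=\Phi(\theta)$. ∎

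## Appendix C. Proof of Theorem 3

**Lemma 3.** *Fix a cascade and time scales $T_1\ll\dots\ll T_L$. Consider a sequence of pairs $(G,\gamma)$ on $S_0$, with $0$ absorbing and $\gamma_0=0$. Suppose that, for $i\in D_l$, row $i$ of $G$ is supported on $S_{l-1}$, and that $T_lG_{ij}\to G^l_{ij}$ and $T_l\gamma_i\to\gamma^l_i$. Then $q_0(\infty)\to\Phi(\theta)$.*

*Proof.* Let $\Phi_n(x)$ be $q_0(\infty)$ for the flow started at $x$. This function is constant along the flow, and it is $1$-Lipschitz by Lemma 1.

If $x$ is supported on $S_{l-1}$, so is its flow. On the time scale $T_l$, the coefficients on $S_{l-1}$ converge to $(G^l,\gamma^l)$. Hence $q(MT_l)$ converges to the flow of $(G^l,\gamma^l)$ at time $M$. Letting $M\to\infty$ yields $\Phi_n(x)-\Phi_n(\Psi_l(x))\to0$. Apply this for $l=1,\dots,L$, and use $\Phi_n(x_0e_0)=x_0$. ∎

*Proof of Theorem 3(a).* The pairs defined in Section 3 satisfy the hypotheses of Theorem 2. Along a subsequence, Theorems 1 and 2 give $\mathbb Ee^{-\theta\cdot Y}\to e^{-\Phi(\theta)}$ for all $\theta$ supported on $I$. The continuity theorem proves the first claim. The set $[d]\cup\{0\}$ is closed under $G$, so the second claim follows by applying Theorem 2 to this set. ∎

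*Proof of Theorem 3(b).* Take a cascade on $[d]$, and put $G^l_{ij}=0$ for $j\notin S_{l-1}$. For $i\in D_l$ and $j\in[d]\setminus\{i\}$, define
$$
G_{ij}=n^{-l}G^l_{ij}+n^{-L-1},\qquad G_{i0}=n^{-l}(G^l_{i0}+n^{-1/2}),\qquad\gamma_i=n^{-l}(\gamma^l_i+n^{-1/2}).
$$
Choose $G_{ii}$ so that the rows sum to zero. Consider the Hawkes model with $\alpha_i=\mu_i=1$ and
$$
m_i=\frac1{2\gamma_i},\qquad\bar\lambda_i=G_{i0}m_i,\qquad B_{ij}=\mathbf 1_{\{i=j\}}+G_{ij}\frac{m_i}{m_j}.
$$
For $i\ne j$, we have $0<B_{ij}=G_{ij}\gamma_j/\gamma_i=O(n^{-1/2})$. Also $B_{ii}\to1$. The matrix $A$ is similar to the transient block of $G$, so the model is stable. Since $Am=-a$, its mean intensities are indeed the $m_i$, and they diverge.

Condition 2 of Definition 1 keeps $\bar\lambda_i$ away from zero. Hence Assumption 1 holds. As $A^*=0$, every singleton is critical and $\sigma_j^2=1$. The pair from Section 3, restricted to $[d]\cup\{0\}$, is thus exactly $(G,\gamma)$.

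Since $G_{i0}\ge n^{-L-1/2}$, we have $\int_0^\infty\sum_{i\in[d]}q_i\,\mathrm dt\le|\theta|n^{L+1/2}$. By Lemma 1, removing the additional rates $n^{-L-1}$ changes $q$ by $O(n^{-1/2})$. Lemma 3 with $T_l=n^l$, together with Theorem 1, completes the proof. ∎

*Proof of Theorem 3(c).* Let $\Phi_\varepsilon(\theta)=q_0(\infty)$. Allow complex $\theta$ with $\theta_0=0$ and $|\theta|<1/(2K)$. The function $x=\sum_{i\in S}|q_i|$ has upper right derivative at most
$$
-(1-Kx)\sum_ik_i|q_i| .
$$
Hence $x$ is non-increasing, and $\int_0^\infty\sum_ik_i|q_i|\,\mathrm dt\le2|\theta|$. By Vitali's theorem, $\Phi_\varepsilon$ is holomorphic on this ball. It is bounded there by $1/K$.

The function $\Phi_\varepsilon$ satisfies (11). Put $\mathcal L=\sum_{j\in S}(\theta G)_j\partial_j$. The homogeneous parts $\Phi^{[N]}$ of $\Phi_\varepsilon$ obey
$$
\mathcal L\Phi^{[1]}=-k\cdot\theta,\qquad\mathcal L\Phi^{[N]}=\sum_j\gamma_j\theta_j^2\,\partial_j\Phi^{[N-1]},\quad N\ge2 .
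$$
The operator $\mathcal L$ is invertible on homogeneous polynomials of each positive degree, because $e^{t\mathcal L}f(\theta)=f(\theta e^{tG_{SS}})\to0$. By Cramer's rule, each Taylor coefficient of $\Phi_\varepsilon$ is a rational function of $(G,\gamma)$. By (1) and (9), it is meromorphic in $\varepsilon$ at $0$.

These coefficients are bounded by Cauchy's inequalities, so they converge as $\varepsilon\downarrow0$. Thus $\Phi_\varepsilon$ converges on the ball. By Theorem 1, all limit laws in part (a) have the same Laplace transform near the origin, and therefore they coincide. ∎

## Appendix D. Proof of Theorem 4

Zero is a simple eigenvalue of $A^*$, and its other eigenvalues have negative real part. Hence $u$ and $v$ converge. There is also a constant $g>0$ such that, for large $n$, we have $\kappa\le g/2$, $\mu_j\ge2g$, and
$$
\|e^{tA^\top}\|\le Ce^{-\kappa t},\qquad\|e^{tA^\top}(\mathrm{Id}-uv^\top)\|\le Ce^{-2gt}.
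$$
Since $\mathbb E[u\cdot B_j]=(\alpha_j-\kappa)u_j$, Jensen's inequality shows that $\varsigma^2$ is bounded away from zero.

In (2), take $s(0)=\kappa\theta$ and $z_j=e^{-\kappa\vartheta_j}$. Then $|w|\le C\kappa e^{-2gt}$. Since $r\ge0$ in (3), we obtain $|s|\le C\kappa e^{-\kappa t}$, and hence $|r|\le C\kappa^2e^{-2\kappa t}$. Define
$$
x=v\cdot s+\sum_jv_jw_j/\mu_j\ge0 .
$$
Applying $\mathrm{Id}-uv^\top$ to (3) and using variation of constants gives
$$
|s-xu|\le C\big(\kappa e^{-gt}+\kappa^2e^{-2\kappa t}\big). \tag{21}
$$

Differentiating $x$ yields $x'=-\kappa\,v\cdot s-v\cdot r$. Now use (21), together with $|\phi(y)-y^2/2|\le y^2\min\{1,y\}$. This gives
$$
x'=-\kappa x-\tfrac12\varsigma^2x^2+e,\qquad|e|\le C\kappa^2\big(e^{-gt}+(\kappa+\omega)e^{-2\kappa t}\big).
$$
Moreover, $x(0)=\kappa\xi+O(\kappa^2)$. The equation without $e$, started at $\kappa\xi$, has the solution
$$
y(t)=\frac{\kappa\xi e^{-\kappa t}}{1+\frac12\varsigma^2\xi(1-e^{-\kappa t})}.
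$$
The difference satisfies $(x-y)'=-(\kappa+\frac12\varsigma^2(x+y))(x-y)+e$. Therefore
$$
\int_0^\infty|x-y|\,\mathrm dt\le\frac1\kappa\Big(|x(0)-y(0)|+\int_0^\infty|e|\,\mathrm dt\Big)\le C(\kappa+\omega).
$$
By (21), $\int_0^\infty|s-xu|\,\mathrm dt=O(\kappa)$. It follows that, uniformly in $t$,
$$
\bar\lambda\cdot s(t)+\int_0^ta\cdot s\,\mathrm dt'=\nu\log\Big(1+\tfrac12\varsigma^2\xi(1-e^{-\kappa t})\Big)+O(\kappa+\omega).
$$
Substituting this into (2) proves the bound. The two statements about its size follow from the definition of $\omega$.

For optimality, take $d=1$, $\alpha=\bar\lambda=\mu=1$, $B\equiv b=1-\kappa$, $\vartheta=0$ and $\theta>0$. Changing variables in (2) gives, in stationarity,
$$
-\log\mathbb Ee^{-\kappa\theta\lambda}=\int_0^{\kappa\theta}\frac{s\,\mathrm ds}{s-1+e^{-bs}}=\int_0^\theta\frac{\mathrm dx}{1+b^2x/2-\kappa b^3x^2/6+O(\kappa^2)} .
$$
The exponent of the approximation is $\int_0^\theta(1+b^2x/2)^{-1}\,\mathrm dx$. The difference between the two is asymptotic to a positive multiple of $\kappa$. ∎
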